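# What a model checker adds to Event-B refinement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event-B∥CSP shares a refinement proof between Event-B proof obligations and a CSP model checker. The method is known to be sound, and we determine what it can prove. We consider derivations built from Event-B simulation steps, refinement checks against finite-state divergence-free controllers, transitivity, and substitution under parallel composition, renaming and divergence-free hiding. Machines have finitely many events, but arbitrary state spaces and nondeterminism.

A refinement is derivable exactly when it has a simulation that tracks a bounded number $k$ of abstract states. One check then suffices, and so do repeated uses of one fixed two-state law. Checks with $k_1,\dots,k_r$ states suffice for all such refinements exactly when $\sum_i(k_i-1)\ge k-1$. These results hold for infinite-traces refinement and, with an enabledness obligation, for failures. Some valid refinements are not derivable. Adding one fixed law about a one-counter controller makes the method complete for infinite-traces refinement of finitely branching abstract machines.

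## 1 Introduction

An Event-B development [2] justifies each refinement step by a linking invariant. Schneider, Treharne and Wehrheim [13, 14] showed that such steps yield refinements in the infinite-traces model of CSP, even when events are split, introduced or anticipated. Their result underpins Event-B∥CSP [12], where a machine runs in parallel with a CSP controller. The machine can be refined by proof and the controller by a model checker such as FDR. Their paper [13] ends by asking how proofs, in particular of divergence-freedom and deadlock-freedom, can be shared between the two sides.

Soundness does not tell us how far this sharing reaches. Event-B handles infinite state spaces, but cannot justify postponing a nondeterministic choice. A model checker can justify this, but only for finite systems. A developer may also alternate between the two, split events to pass information to a controller, and choose a new boundary between machine and controller at every stage. We ask which refinements can be established in this way.

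The answer is given by the *width* of a refinement: the number of abstract states that a simulation must track at once. For the proof rules of Section 3 we show the following.

- The derivable refinements are exactly those of bounded width. All finite-state checks follow from a single two-state law (Theorem 4.4).
- A refinement of width $k$ needs at most $k-1$ uses of this law, and this is optimal. Thus a $k$-valued prediction cannot in general be introduced as $\lceil\log_2 k\rceil$ successive Boolean ones. We obtain the exact trade-off for checks of all sizes (Theorem 4.9).
- One further law, about a controller with one counter, gives all infinite-traces refinements of finitely branching abstract machines (Theorem 4.11).

Simulations that track sets of states are well known [6, 10], and their bounded form is Etessami's $k$-pebble simulation [4]. Our contribution is to identify the reach of the combined method with this notion, to find the generating laws, and to determine their cost.

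Section 2 recalls CSP and Event-B. Section 3 defines derivations and width, and Section 4 relates them. Section 5 treats variants and failures. Section 6 compares the results with earlier work.

## 2 Background

### 2.1 CSP

We represent both divergence-free controllers and Event-B machines by transition systems. A *machine* $M$ has a finite alphabet $\alpha M$, a set of states of any size, a non-empty set of initial states, and transitions $v\xrightarrow{e}v'$. Unreachable states are discarded throughout. A machine is *finitely branching* if it has finitely many initial states and finitely many transitions from each state.

For a set $S$ of states, $S\cdot e$ is the set of their $e$-successors. The set of states reached by a trace $tr$ is $M/tr$. The machine $RUN$ has one state and can always perform every event of its alphabet, which we show as a subscript when needed.

Machines have no divergences. For $A$ and $M$ with the same alphabet, the traces, divergences and infinite traces refinement $A\sqsubseteq_{TDI}M$ therefore says that every finite or infinite trace of $M$ is a trace of $A$.

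We use the following operators.

- $M\parallel E$ synchronises on shared events and interleaves the others.
- For a total function $f$ between alphabets, $f(M)$ relabels $e$ as $f(e)$. The machine $f^{-1}(M)$ has an $e$-transition wherever $M$ has an $f(e)$-transition.
- $M\setminus N$ has the initial states of $M$. For $e\notin N$, it has a transition $v\xrightarrow{e}v'$ whenever $M$ has a path from $v$ to $v'$ labelled by a word in $N^*e$.

We say that $M$ *converges on* $N$ if no state has an infinite path labelled within $N$. With this proviso for hiding, the operators have their usual CSP meaning [11].

### 2.2 Event-B

An event with guard $G$ and before-after predicate $BA$ contributes the transitions satisfying $G(v)\wedge BA(v,v')$. We allow arbitrary predicates, so every machine in our sense is an Event-B machine. The resulting traces agree with the semantics of [3, 13].

For machines with the same alphabet, write $A\preccurlyeq M$ if there is a linking invariant $J$ such that:

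- every initial state $w$ of $M$ has an initial state $v$ of $A$ with $J(v,w)$;
- if $J(v,w)$ and $w\xrightarrow{e}w'$, then $v\xrightarrow{e}v'$ for some $v'$ with $J(v',w')$.

This is an Event-B step without splitting or new events. The general case is also covered. If $M_1$ refines $M_0$ with event mapping $f$ and new events $N$, its linking invariant witnesses
$$f^{-1}(M_0)\parallel RUN_N\;\preccurlyeq\;M_1 .$$
For a complete chain, with composite mapping $g$ and new events $NEW$ as in [13], the composite linking invariant witnesses $M_0\preccurlyeq g(M_n\setminus NEW)$.

## 3 Refinement in Event-B∥CSP

### 3.1 Derivations

A *derivation* of $A\sqsubseteq M$ is a finite proof tree built from four rules.

- **Step.** If $A\preccurlyeq M$, infer $A\sqsubseteq M$.
- **Check.** If $P$ is finite-state and $P\sqsubseteq_{TDI}Q$, infer $P\sqsubseteq Q$.
- **Context.** From $A\sqsubseteq M$, infer $A\parallel E\sqsubseteq M\parallel E$, or $f(A)\sqsubseteq f(M)$, or $f^{-1}(A)\sqsubseteq f^{-1}(M)$. If $A$ converges on $N$, one may also infer $A\setminus N\sqsubseteq M\setminus N$.
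- **Transitivity.** From $A\sqsubseteq B$ and $B\sqsubseteq M$, infer $A\sqsubseteq M$.

The *size* of a check is the number of states of $P$. Checks are counted with multiplicity. We put no restriction on $Q$, although in our constructions it has at most two states.

Intermediate machines are arbitrary. In particular, rearranging a system into a different machine and controller with an isomorphic transition system is an instance of Step. There is no rule for substitution inside recursion or infinite replication.

### 3.2 Width

**Definition 3.1.** We write $A\preccurlyeq_k M$ if there is a relation $J$ between non-empty sets of at most $k$ states of $A$ and states of $M$ such that:

- **(W1)** every initial state of $M$ is related to a set of initial states of $A$;
- **(W2)** if $J(S,w)$ and $w\xrightarrow{e}w'$, then $J(S',w')$ for some $S'\subseteq S\cdot e$.

The least such $k$, if there is one, is the *width* of the refinement. We write $A\preccurlyeq_{fin}M$ if the sets are only required to be finite and non-empty.

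Thus $\preccurlyeq_1$ is $\preccurlyeq$. The next two lemmas use standard arguments for simulations of this kind [4, 10].

**Lemma 3.2.** If $A\preccurlyeq_{fin}M$, then $A\sqsubseteq_{TDI}M$. The converse holds if $A$ is finitely branching. If $A$ has $k$ states, then $A\sqsubseteq_{TDI}M$ implies $A\preccurlyeq_kM$.

**Proof:** A run of $M$ gives non-empty finite sets $S_0,S_1,\dots$, where $S_0$ consists of initial states and every member of $S_{i+1}$ has a predecessor in $S_i$ on the corresponding event. Following predecessors matches a finite run, and König's lemma matches an infinite one.

Conversely, relate $A/tr$ to every state in $M/tr$. These sets are non-empty by trace inclusion, and they have the required size. □

**Lemma 3.3.**

1. If $A\preccurlyeq_kB\preccurlyeq_lM$, then $A\preccurlyeq_{kl}M$. The relation $\preccurlyeq_{fin}$ is transitive.
2. Every operator of the Context rule preserves $\preccurlyeq_k$ and $\preccurlyeq_{fin}$.

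**Proof:** 1. Let the witnesses be $J_1$ and $J_2$. Relate $w$ to each union $\bigcup_{u\in U}S_u$ such that $J_2(U,w)$ and $J_1(S_u,u)$ for all $u\in U$. Condition (W1) is inherited. For (W2), first obtain $U'\subseteq U\cdot e$. For each $u'\in U'$, choose a predecessor $u\in U$ and obtain $S_{u'}\subseteq S_u\cdot e$.

2. For parallel composition, relate $(w,x)$ to $S\times\{x\}$ whenever $J(S,w)$. For renaming, keep $J$. For hiding, keep $J$ and apply (W2) along the path labelled in $N^*e$. □

These facts put every derivation into a linear form.

**Lemma 3.4.** If $A\sqsubseteq M$ is derivable without checks, then $A\preccurlyeq M$. If it is derivable with $r\ge1$ checks, then for some ordering $k_1,\dots,k_r$ of their sizes there are machines with
$$A=B_r\preccurlyeq_{k_r}B_{r-1}\preccurlyeq_{k_{r-1}}\cdots\preccurlyeq_{k_1}B_0=M .$$

**Proof:** Use induction on the derivation. A check gives one link, by Lemma 3.2. For Context, apply the operator to the whole chain, using Lemma 3.3(2). For Transitivity, concatenate the chains. A link that comes from a derivation without checks is absorbed into a neighbour by Lemma 3.3(1). □

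In particular, every derivable refinement is valid in CSP and has bounded width.

## 4 Event-B∥CSP refinement as simulation of bounded width

### 4.1 One check

For the converse, we let a machine store $k$ abstract states while a controller predicts which of them will be needed. Event splitting tells the controller how the stored states descend from one another.

Let $[k]=\{1,\dots,k\}$, and let $T_k$ be the set of all functions $[k]\to[k]$. The controller $U_k$ has alphabet $T_k$ and states $[k]$, all initial, with
$$i\xrightarrow{g}j\iff g(j)=i .$$
Every state has a predecessor on every event, so $[k]\cdot g=[k]$. Hence $U_k\preccurlyeq_kRUN$, and $U_k\sqsubseteq RUN$ is a check of size $k$.

**Lemma 4.1.** If $A\preccurlyeq_kM$, then $A\sqsubseteq M$ is derivable with the single check $U_k\sqsubseteq RUN$.

**Proof:** Define a machine $A^k$ whose states are $k$-tuples of states of $A$. A tuple is initial if all its entries are. The events are the pairs $(e,g)\in\alpha A\times T_k$, with
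$$\vec s\xrightarrow{(e,g)}\vec t\iff s_{g(j)}\xrightarrow{e}t_j\text{ for every }j\in[k].$$
Put $f(e,g)=e$, $h(e,g)=g$ and $K[X]=f(h^{-1}(X)\parallel A^k)$. We claim that
$$A\preccurlyeq K[U_k]\sqsubseteq K[RUN]\preccurlyeq M .$$
The middle refinement follows from the check by Context.

For the first, link $(i,\vec s)$ to $s_i$. This respects initial states. A transition from $(i,\vec s)$ to $(j,\vec t)$ on $(e,g)$ requires $g(j)=i$, and therefore gives $s_i\xrightarrow{e}t_j$.

For the last, let $J$ witness $A\preccurlyeq_kM$, and link $\vec s$ to $w$ when $J(\{s_1,\dots,s_k\},w)$. Initial states are covered by (W1). Given $w\xrightarrow{e}w'$, take $S'$ from (W2) and list it, with repetitions if necessary, as a $k$-tuple $\vec t$. For each $j$, choose $g(j)$ with $s_{g(j)}\xrightarrow{e}t_j$. Then $\vec s\xrightarrow{(e,g)}\vec t$ is the matching transition. □

### 4.2 One law

Let $GUESS$ be the controller with one variable $p$, initialised by $p:\in\{1,2\}$, and two events
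$$i\;\widehat{=}\;\textbf{when }p=i\textbf{ then }p:\in\{1,2\}\textbf{ end}\qquad(i=1,2).$$
It predicts its next event. It can perform every sequence over $\{1,2\}$, so we have a check of size two, which we call the *guessing law*:
$$GUESS\sqsubseteq RUN_{\{1,2\}} .$$

**Lemma 4.2.** If $A\preccurlyeq_2M$, then $A\sqsubseteq M$ is derivable with one use of the guessing law and no other check.

**Proof:** The set $T_2$ consists of the identity, the transposition, and the constant functions $c_1,c_2$. Remove the events with the transposition from $A^2$. The last linking invariant in Lemma 4.1 still works, because reversing $\vec t$ replaces the transposition by the identity.

Now define $h$ only on the events $(e,c_i)$, by $h(e,c_i)=i$. The events $(e,id)$ are then private to $A^2$. In $K[GUESS]$, they leave $p$ unchanged, while $(e,c_i)$ requires $p=i$ and chooses $p$ afresh. This is how $U_2$ behaves on these events, so $A\preccurlyeq K[GUESS]\sqsubseteq K[RUN]\preccurlyeq M$ as before. □

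It remains to break a wide simulation into narrow ones.

**Lemma 4.3.** If $A\preccurlyeq_{k+l-1}M$, then $A\preccurlyeq_kB\preccurlyeq_lM$ for some machine $B$.

**Proof:** We use the $k$-subset construction (see [8]). The states of $B$ are the non-empty sets of at most $k$ states of $A$. A set is initial if all its members are, and $S\xrightarrow{e}S'$ if $S'\subseteq S\cdot e$. Relating each set to itself gives $A\preccurlyeq_kB$.

Let $J$ witness $A\preccurlyeq_{k+l-1}M$. Whenever $J(S,w)$, relate $w$ to every partition of $S$ into exactly $\min(l,|S|)$ blocks. Each block has at most $k$ members: if $|S|\le l$ it is a singleton, and otherwise it has at most $|S|-(l-1)\le k$ members. So the partition is a set of at most $l$ states of $B$, and (W1) holds.

Given $w\xrightarrow{e}w'$, take $S'\subseteq S\cdot e$ with $J(S',w')$, and choose a predecessor map $g:S'\to S$. The non-empty inverse images of the old blocks partition $S'$ into at most $\min(l,|S'|)$ parts. Subdivide them until there are exactly that many. Each resulting block is an $e$-successor in $B$ of an old block, which proves (W2). □

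We can now say what the method proves.

**Theorem 4.4.** For machines $A$ and $M$ with the same alphabet, the following are equivalent.

1. $A\sqsubseteq M$ is derivable.
2. $A\preccurlyeq_kM$ for some $k$.
3. $A\sqsubseteq M$ is derivable with one check.
4. $A\sqsubseteq M$ is derivable with no check other than the guessing law.

If the width is $k$, then one check of size $k$ suffices in (3), and $k-1$ uses of the law suffice in (4).

**Proof:** Lemmas 3.4 and 3.3 show that (1) implies (2). Lemma 4.1 shows that (2) implies (3). If $k=1$, then (4) needs only Step. Otherwise, repeated use of Lemma 4.3 gives a chain of $k-1$ links $\preccurlyeq_2$, and Lemma 4.2 applies to each. Both (3) and (4) imply (1). □

By Lemma 3.2, the guessing law therefore yields every valid refinement of a finite-state abstract machine, whatever the concrete machine. For infinite-state abstract machines the method is incomplete.

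**Example 4.5.** Consider two lossy channels carrying identical messages. Both counters start at zero. The abstract channel $A$ may lose a message on arrival. The concrete channel $M$ discards its contents when it reports that it is idle.

| | $in$ | $out$ | $idle$ |
|---|---|---|---|
| $A$ | $x:\in\{x,x+1\}$ | when $x>0$, $x:=x-1$ | when $x=0$, skip |
| $M$ | $y:=y+1$ | when $y>0$, $y:=y-1$ | $y:=0$ |

Cut a finite trace of $M$ at its $idle$ events. In a segment with $j$ outputs, $A$ can keep the first $j$ inputs and lose the others. Since $A$ is finitely branching, König's lemma extends this to infinite traces. Thus $A\sqsubseteq_{TDI}M$.

From $y=n$, the machine $M$ can perform $out^j\,idle$ for each $j\le n$. Only the abstract state $x=j$ can do this. A set related to $y=n$ must therefore have at least $n+1$ members, and the refinement has no derivation.

### 4.3 The number of checks

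Lemma 3.3 allows $r$ uses of the guessing law to track $2^r$ states. This suggests that $\lceil\log_2k\rceil$ uses might suffice for width $k$. We show that the bound $k-1$ cannot be improved at all. The first step is to eliminate the intermediate machines.

**Definition 4.6.** A *$(k;k_1,\dots,k_r)$-scheme* assigns a finite rooted tree $X(tr)$ to every $tr\in T_k^*$, such that:

- every leaf $x$ has depth $r$ and carries a label $\lambda(x)\in[k]$;
- every node of depth $i-1$ has at most $k_i$ children;
- for each $g\in T_k$ there is a map $\delta:X(tr\,g)\to X(tr)$ that preserves depth and parents, and satisfies $\lambda(\delta x)=g(\lambda(x))$ for every leaf $x$.

**Lemma 4.7.** A chain $U_k=B_r\preccurlyeq_{k_r}\cdots\preccurlyeq_{k_1}B_0=RUN$ gives a $(k;k_1,\dots,k_r)$-scheme.

**Proof:** Let $J_i$ witness $B_i\preccurlyeq_{k_i}B_{i-1}$. We label nodes of depth $i$ by states of $B_i$. The children of a node of depth $i-1$ with label $w$ will enumerate a set $S$ with $J_i(S,w)$. The tree $X(\langle\rangle)$ is built from the root downwards by (W1).

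Given $X(tr)$, build $X(tr\,g)$ and $\delta$ from the root downwards, maintaining a $g$-transition from the label of $\delta x$ to the label of $x$. At the root, this is the loop of $RUN$. At a node $x$ of depth less than $r$, let $S$ be the set labelling the children of $\delta x$. Condition (W2) supplies a set $S'\subseteq S\cdot g$ for the children of $x$. Map each of these children to a child of $\delta x$ whose label is a $g$-predecessor.

At the leaves, a $g$-transition of $U_k$ says precisely that $\lambda(\delta x)=g(\lambda(x))$. □

The idea of the next proof is to keep one state alive while the others evolve. At some depth, storing this state must permanently occupy one child of every relevant node.

**Lemma 4.8.** If a $(k;k_1,\dots,k_r)$-scheme exists, then $k-1\le\sum_i(k_i-1)$.

**Proof:** We use induction on $k$. All $k_i$ are at least one, since the trees have leaves at depth $r$. This settles $k=1$.

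Let $k\ge2$. Every label $m$ occurs in every tree $X(tr)$: take $g$ to be constant with value $m$, and apply $\delta$ to a leaf of $X(tr\,g)$.

Let $\Gamma\subseteq T_k$ consist of the functions that fix $k$ and map $[k-1]$ into itself. We identify $\Gamma$ with $T_{k-1}$. Call a node *marked* if its subtree contains a leaf labelled $k$. For $tr\in\Gamma^*$ and $0\le j\le r$, let
$$L_j(tr)=\{\,x\text{ a leaf of }X(tr)\mid\lambda(x)<k\text{ and the depth-}j\text{ ancestor of }x\text{ is marked}\,\}.$$
For $g\in\Gamma$, the map $\delta$ sends leaves labelled $k$ to leaves labelled $k$, and hence marked nodes to marked nodes. It also sends leaves with smaller labels to leaves with smaller labels. Therefore
$$\delta(L_j(tr\,g))\subseteq L_j(tr).\tag{1}$$

The set $L_0(tr)$ is never empty, because every label occurs. The set $L_r(tr)$ is always empty. Choose the least $j$ for which $L_j(tr_0)$ is empty for some $tr_0\in\Gamma^*$, and fix such a $tr_0$. Then $j\ge1$. By (1) and the minimality of $j$, every $tr\in\Gamma^*$ satisfies
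$$L_j(tr_0\,tr)=\emptyset\qquad\text{and}\qquad L_{j-1}(tr_0\,tr)\ne\emptyset.\tag{2}$$

Let $Y(tr)$ be the subtree of $X(tr_0\,tr)$ formed by the leaves in $L_{j-1}(tr_0\,tr)$ and their ancestors. It is non-empty by (2), and its labels lie in $[k-1]$. By (1), the maps $\delta$ restrict to these trees.

Every node of $Y(tr)$ at depth $j-1$ is marked in $X(tr_0\,tr)$, so it has a marked child there. This child does not belong to $Y(tr)$, since a leaf of $Y(tr)$ in its subtree would lie in the empty set $L_j(tr_0\,tr)$. The node therefore has at most $k_j-1$ children in $Y(tr)$.

Thus $Y$ is a $(k-1;k_1,\dots,k_j-1,\dots,k_r)$-scheme. The induction hypothesis gives $k-2\le\sum_i(k_i-1)-1$. □

**Theorem 4.9.** Let $k,k_1,\dots,k_r\ge1$. Every refinement of width at most $k$ is derivable with $r$ checks of sizes at most $k_1,\dots,k_r$ if and only if
$$k-1\;\le\;\sum_{i=1}^r(k_i-1).$$
In particular, deriving $U_k\sqsubseteq RUN$ from the guessing law takes exactly $k-1$ uses.

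**Proof:** If the inequality holds, Lemma 4.3 gives a chain with links $\preccurlyeq_{k_i}$, and Lemma 4.1 derives each link with one check. Conversely, apply Lemmas 3.4, 4.7 and 4.8 to a derivation of $U_k\sqsubseteq RUN$. A derivation without checks counts here as one link $\preccurlyeq_1$. □

The large alphabet of $U_k$ is inessential. The monoid $T_k$ is generated by three functions. A scheme over these generators gives one over $T_k$, by fixing a word for each function and composing the maps $\delta$. So the lower bound already holds for a machine with $k$ states and three events.

### 4.4 Controllers with a counter

We now extend the Check rule to finitely branching controllers $P$. One fixed check, with a single counter, gives all the additional power when the abstract machine has finitely many initial states.

The controller $COUNT$ has states $(m,i,b)$, with mode $m\in\{old,new\}$, counter $i\in\mathbb N$ and flag $b\in\{0,1\}$. It starts in $(old,0,1)$ and moves as follows.

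| state | $drop$ | $first$ | $copy$ | $turn$ |
|---|---|---|---|---|
| $(old,0,b)$ | stay if $b=1$, else blocked | stay, or $(new,0,1)$ | stay, or $(new,0,0)$ | blocked |
| $(old,i,b)$, $i>0$ | $(old,i-1,b)$ | stay | stay | blocked |
| $(new,i,b)$ | stay | blocked | $(new,i+1,b)$ | $(old,i,b)$ |

The *counter law* is $COUNT\sqsubseteq ROUND$, where
$$\begin{aligned}ROUND&=drop\to ROUND\ \Box\ first\to REST,\\ REST&=drop\to REST\ \Box\ copy\to REST\ \Box\ turn\to ROUND.\end{aligned}$$

A *pile* of size $n\ge1$ in mode $m$ consists of the states $(m,0,0),\dots,(m,n-2,0)$ and $(m,n-1,1)$. We index its members by their counter values.

**Lemma 4.10.** $COUNT\sqsubseteq_{TDI}ROUND$.

**Proof:** Let $tr$ be a trace of $ROUND$. We claim that $COUNT/tr$ consists of an old pile, together with a new pile exactly when $tr$ leads to $REST$.

This holds initially. The event $drop$ shortens the old pile unless its size is one. The event $first$ creates a new pile of size one, and $copy$ lengthens it. Finally, $turn$ removes the old pile and makes the new pile old.

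The sets $COUNT/tr$ are therefore finite and non-empty. They witness $COUNT\preccurlyeq_{fin}ROUND$, and Lemma 3.2 applies. □

**Theorem 4.11.** Let $A$ have finitely many initial states. The following are equivalent.

1. $A\sqsubseteq M$ is derivable using checks against finitely branching controllers.
2. $A\preccurlyeq_{fin}M$.
3. $A\sqsubseteq M$ is derivable with one finite-state check and one use of the counter law.

If $A$ is finitely branching, they are also equivalent to $A\sqsubseteq_{TDI}M$.

**Proof:** Lemmas 3.2 and 3.3 show that (1) implies (2), and (3) is a special case of (1). The last claim is Lemma 3.2. It remains to derive (3) from (2).

Obtain $A'$ from $A$ by adding a fresh state $s_*$, as the only initial state, with all the outgoing transitions of the old initial states. If there were $d$ of these, then $A\preccurlyeq_dA'$, which takes one finite-state check. Also $A'\preccurlyeq_{fin}M$: extend the given relation by relating $\{s_*\}$ to every initial state of $M$. Call the resulting relation $J$.

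We construct a machine $E$. Its main states are the non-empty lists of states of $A'$, and it starts in $(s_*)$. A *move* from $\vec s=(s_0,\dots,s_{n-1})$ to $\vec t=(t_0,\dots,t_{p-1})$ consists of an event $e$ and a non-increasing function $g:\{0,\dots,p-1\}\to\{0,\dots,n-1\}$ such that $s_{g(j)}\xrightarrow{e}t_j$ for all $j$. For each move, $E$ has a separate path from $\vec s$ to $\vec t$ labelled
$$drop^{\,g(p-1)}\ first\ \ drop^{\,g(p-2)-g(p-1)}\ copy\ \cdots\ drop^{\,g(0)-g(1)}\ copy\ \ (turn,e).\tag{3}$$

Let $N=\{drop,first,copy\}$. Let $h$ fix $N$ and send $(turn,e)$ to $turn$, and let $f(turn,e)=e$. Put
$$K[X]=f\bigl((h^{-1}(X)\parallel E)\setminus N\bigr).$$
Each path (3) is finite and ends with an event outside $N$, so the hiding is permitted. The counter law gives $K[COUNT]\sqsubseteq K[ROUND]$.

To see that $A'\preccurlyeq K[COUNT]$, start $COUNT$ in member $i$ of an old pile of size $n$ and follow (3). There are at most $n-1$ drops, so the flagged member never meets a $drop$ with its counter at zero. To pass $turn$, the run must switch to mode $new$ at one of the $p$ events $first$ or $copy$. Number these events $p-1,\dots,0$ in order of occurrence. Event $j$ follows exactly $g(j)$ drops, so the switch is possible there only if $g(j)=i$. It is followed by $j$ copies, so the run ends in member $j$ of an old pile of size $p$. Since $g(j)=i$, we have $s_i\xrightarrow{e}t_j$. Hence linking the pair (member $i$, $\vec s$) to $s_i$ is a simulation.

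To see that $K[ROUND]\preccurlyeq M$, link $(ROUND,\vec s)$ to $w$ when $J$ relates the set of entries of $\vec s$ to $w$. Given $w\xrightarrow{e}w'$, take $S'$ from (W2). Choose a predecessor index for each member of $S'$, and list the members in non-increasing order of these indices. This is a move. The controller $ROUND$ accepts its word (3) and returns to its initial state.

Together these give $A\sqsubseteq A'\preccurlyeq K[COUNT]\sqsubseteq K[ROUND]\preccurlyeq M$. □

The zero test in $COUNT$ is essential for a single counter. Suppose that a finitely branching controller $P$ has $q$ control states and one counter, which changes by constants and is only required to stay non-negative. In the proof of Lemma 3.2, retain from $P/tr$ only the largest counter value for each control state. Any predecessor in $P/tr$ of a retained state is itself retained, since a larger predecessor would have a larger successor. Every refinement of $P$ therefore has width at most $q$, and already follows from the guessing law.

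## 5 Divergence and deadlock

### 5.1 Convergent and anticipated events

For disjoint event sets $C$ and $R$, the predicate $CA(C,R)$ of [13] says that an infinite trace with infinitely many $C$ events has infinitely many $R$ events. Event-B establishes it by a *variant for $(C,R)$*. This is a function from states to $\mathbb N$ that decreases on $C$ and does not increase outside $R$.

The next lemma shows that a convergence fact supplied by a finite controller always has such a variant, and that derivable refinements preserve variants.

**Lemma 5.1.**

1. If a finite-state $P$ satisfies $CA(C,R)$, then $P\parallel E$ has a variant for $(C,R)$, for every $E$.
2. If $A$ has a variant for $(C,R)$ and $A\preccurlyeq_{fin}M$, then $M$ has one too.

**Proof:** 1. Assign to $(p,x)$ the largest number of $C$ events on a path of $P$ from $p$ that avoids $R$. This is finite, since otherwise $P$ would have a cycle that meets $C$ and avoids $R$. It decreases on $C$ and does not increase outside $R$.

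2. Given a variant $V$ and a witness $J$, put
$$V'(w)=\min_{S\,:\,J(S,w)}\ \max_{s\in S}V(s).$$
Let $S$ attain the minimum, let $w\xrightarrow{e}w'$, and take $S'$ from (W2). Every member of $S'$ has an $e$-predecessor in $S$. So $\max V(S')\le\max V(S)$ if $e\notin R$, with strict inequality if $e\in C$. □

Part 2 also shows why the last claim of Theorem 4.11 needs finite branching. Let $A$ perform an event $start$ that chooses a natural number $n$, and then perform $a$ at most $n$ times. Let $M$ make this choice only on its first $a$. The machines have the same finite traces and no infinite ones. However, only $A$ has a variant for $(\{a\},\{start\})$, so $A\preccurlyeq_{fin}M$ fails.

### 5.2 Failures

To record deadlock, equip each state $v$ with a non-empty family $Acc(v)$ of *acceptance sets*, each consisting of enabled events. In a plain Event-B machine, the only acceptance set is the set of all enabled events. Several sets can arise through hiding or internal choice. The pair $(tr,X)$ is a failure if some state reached by $tr$ has an acceptance set disjoint from $X$.

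The operators act as in CSP.

- In $M\parallel E$, acceptance sets $Y$ of $M$ and $Z$ of $E$ combine to $(Y\cap Z)\cup(Y-\alpha E)\cup(Z-\alpha M)$.
- Renaming takes images or inverse images.
- In $M\setminus N$, a state has those acceptance sets that avoid $N$ and belong to a state reachable from it by a word in $N^*$.

In the *failures reading* of the rules, Check also requires inclusion of failures, and Definition 3.1 has a third clause:

- **(W3)** if $J(S,w)$, then every $Y\in Acc(w)$ contains some $Z\in Acc(s)$ with $s\in S$.

Step is again the case $k=1$. For a plain abstract machine and a plain refinement with its new events hidden, (W3) is the familiar enabledness obligation [3]: when an abstract event is enabled, so is one of its refinements or a new event.

For $P=U_k$ or $P=GUESS$, regarded as plain machines, let $P^\bullet$ be $RUN$ equipped with the acceptance sets of all states of $P$.

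**Theorem 5.2.** Theorems 4.4 and 4.9 hold in the failures reading, with the checks $U_k\sqsubseteq U_k^\bullet$ and $GUESS\sqsubseteq GUESS^\bullet$.

**Proof:** We go through the lemmas in order.

In Lemma 3.2, (W3) gives inclusion of failures, because the sets obtained along $tr$ lie in $A/tr$. Conversely, if $w\in M/tr$ and $Y\in Acc(w)$, then $(tr,\alpha M-Y)$ is a failure of $M$, and hence of $A$. This is (W3) for $A/tr$. Both checks are valid, since relating the set of all states of $P$ to the state of $P^\bullet$ satisfies (W1)–(W3).

In Lemma 3.3, (W3) composes, and parallel composition and renaming are monotone on acceptance sets. For hiding, follow the hidden concrete path by (W2) and apply (W3) at its end. The resulting set $Z\subseteq Y$ avoids $N$, and its state is reached from the original abstract set by hidden events. Lemma 3.4 follows as before. The intermediate machines converge on $N$ because they refine $A$.

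In Lemmas 4.1 and 4.2, give $\vec s$ the acceptance set
$$\{(e,g)\mid e\in Z_i\text{ for every }i\in\operatorname{ran}g\}$$
for each choice of $Z_i\in Acc(s_i)$, $i\in[k]$. Combining it with the acceptance set of controller state $i$ and applying $f$ gives exactly $Z_i$. Indeed, every surviving $g$ has $i$ in its range, and the constant function with value $i$ survives for every $e\in Z_i$. Thus $(i,\vec s)$ has the family $Acc(s_i)$ in $K[P]$, and $\vec s$ has the family $\bigcup_iAcc(s_i)$ in $K[P^\bullet]$. Both linking invariants therefore satisfy (W3).

In Lemma 4.3, put $Acc(S)=\bigcup_{s\in S}Acc(s)$. Both relations satisfy (W3), the second because the state supplied by (W3) for $J$ lies in some block.

Finally, forgetting acceptance sets turns a derivation in the failures reading into one in the original reading, with checks of the same sizes. The lower bound therefore carries over. □

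## 6 Conclusion

We have determined which refinements can be derived by combining Event-B steps with finite-state CSP checks under parallel composition, renaming and hiding. The CSP semantics of [13, 14], which builds on Butler's work [3], establishes soundness of Event-B steps, and failures-divergences refinement for Event-B is studied in [15]. Theorem 4.4 supplies an exact converse for the combined method. Finite-state checks strictly extend Event-B's power to prove refinement, whereas the convergence facts they supply always have ordinary variants.

Completeness is classically obtained from a general rule for backward simulation or prophecy [1, 6, 10, 16]. Hesselink [5] and Lamport and Merz [9] remove the finiteness assumptions by predicting whole behaviours. The guessing law is a Boolean instance of the simple prophecy variables of [9]. Our results measure what this one instance achieves. They also show that, for finitely many abstract initial states, two fixed laws give every simulation that tracks finite sets.

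Bounded width was introduced by Etessami [4] to approximate language inclusion efficiently, and Kuperberg and Majumdar [8] studied it as a measure of nondeterminism. Theorem 4.9 is reminiscent of cascade decomposition in the sense of Krohn and Rhodes [7]. Its lower bound, however, allows arbitrary infinite-state machines between the finite stages.

We have not treated substitution inside recursion, controllers with fairness assumptions, or a failures version of the counter law. Fair controllers are of particular interest, since they would bring liveness checks on anticipated events into the same analysis.
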